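# The Price of the Frobenius Norm in Model-Aware Jacobian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-aware Jacobian regularization trains a solver for a linear inverse problem by penalizing its Jacobian $J$ and the product $JA$ with the forward operator. The generalization bound behind the method involves spectral norms, but one version of the method penalizes Frobenius norms instead. For a fixed solver, the squares of the two norms of $JA$ can differ by a factor $n=\operatorname{rank}A$. We ask how much of this factor remains if the solver may be changed away from its $m$ training points.

We determine the whole trade-off. If the spectral norm may grow by a factor $1+\varepsilon$, the price is of order $\min\{n,\varepsilon^{-1}\log(1+\varepsilon m)\}$. Optimal dimension reduction gives only an $\varepsilon^{-2}$ dependence. If the spectral norm is unconstrained and $n\ge\log m$, the price is $(2+o(1))\log m/\log\log m$. For an entire signal class, we construct one output layer whose price is controlled by the local Gaussian width, and we show that this width characterizes the degrees of freedom of proximal denoisers that fix the class.

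## 1 Introduction

A linear inverse problem asks for a signal $x\in\mathcal X\subset\mathbb R^p$ given the measurement

$$y=Ax+\xi,\qquad A\in\mathbb R^{q\times p},\quad |\xi|\le\eta. \tag{1}$$

Amjad, Lyu and Rodrigues [1] bound the generalization error of a learnt solver in terms of the largest spectral norms of $JA$ and $J$. From this bound they derive two regularizers. The first penalizes those spectral norms. The second penalizes squared Frobenius norms, which are easy to estimate by random projections.

The second regularizer is justified by the left half of

$$\|JA\|_2^2\le\|JA\|_F^2\le \operatorname{rank}(A)\,\|JA\|_2^2. \tag{2}$$

The right half suggests that it might exclude good solvers, since the rank is very large in imaging. However, (2) compares two norms of one solver, whereas training chooses among solvers. The relevant question is therefore the following. *If some solver fits the data with a small spectral norm, how small can the Frobenius norm be for a solver with the same fit?*

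Our contributions are these:

- We determine the answer up to universal constants, for every operator, every sample size and every permitted increase of the spectral norm (Theorems 1 and 2).
- We find the exact leading constant when the sample size and the permitted increase are large (Theorem 2). This gives a sharp comparison of the two regularized objectives (Corollary 1).
- For any signal class, we construct an output layer that controls the Frobenius norms while increasing no reconstruction error by more than a factor $1+\varepsilon$ (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the theorems, Section 5 applies them to regularization, and Section 6 gives examples. The proofs are in the appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The Jacobian of a Lipschitz map $f$ is $J_f$, and statements about it hold almost everywhere. The vector $\gamma$ is standard Gaussian. Logarithms are natural. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, are universal.

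## 2 Related Work

**Jacobian regularization:** Spectral and Frobenius penalties were used for classification in [2, 3] and for inverse problems in [1]. Nuclear norm penalties are studied in [4]. We know of no earlier study of the optimal conversion between the spectral and Frobenius norms of interpolants.

**Dimension reduction:** The best bound that we can extract from the literature uses a bottleneck. Embed the $m$ training outputs in $\mathbb R^k$ with distortion $1+\varepsilon$ [5], and extend the embedding and its inverse by Kirszbraun's theorem [6]. Cohen, DeVore, Petrova and Wojtaszczyk [7] use this construction for stable approximation. The composite map has Jacobian rank at most $k$, so the price is $O(k)$. By a recent theorem of Jain [8], one can take

$$k\asymp\min\{p,\ m-1,\ \varepsilon^{-2}\log(2+\varepsilon^2m)\}, \tag{3}$$

and this width is optimal [9, 10]. We improve on (3) in both $\varepsilon$ and $m$ by avoiding a bottleneck.

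**Other related work:** Our proofs adapt several known ideas. Azagra, Le Gruyer and Mudarra [11] construct smooth convex extensions as convex envelopes of paraboloids. We replace the paraboloids by functions with small Laplacian, and use the fact that convex envelopes preserve such bounds, in the spirit of [12]. Gaining a factor $\log\log m$ by averaging over scales is due to Lee and Naor [13]. The quantity that telescopes in our average is a pointwise relative of the I-MMSE identity [14]. Nets of spheres appear as hard instances for extension in [5], and the block polytope in Lemma 2 is classical (see [15]).

Gradients of convex functions are proximal maps of possibly nonconvex penalties [16]. Gaussian widths are known to govern the risk of convex proximal denoising at a given signal [17]. Theorem 3 instead bounds the Jacobian at all inputs, for an arbitrary signal class.

## 3 Setup

Throughout, $n=\operatorname{rank}A\ge1$ and $m\ge2$. A *solver* is a Lipschitz map $f:\mathbb R^q\to\mathbb R^p$. With essential suprema over $\mathbb R^q$, put

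$$\Lambda_{f\circ a}=\sup\|J_fA\|_2,\quad \Lambda_f=\sup\|J_f\|_2,\quad \Phi_{f\circ a}=\sup\|J_fA\|_F,\quad \Phi_f=\sup\|J_f\|_F .$$

We compare suprema because they are what enters the generalization bound of [1]. A penalty evaluated only at the training points can be made to vanish by flattening the solver near them. Our upper bounds are pointwise, so they also hold for suprema over any open set of measurements.

**Definition 1.** For $L\in[1,\infty]$, the *price* $\mathsf P_A(m,L)$ is the infimum of all $K$ with the following property. For every solver $f$ and all $y_1,\dots,y_m\in\mathbb R^q$, there is a solver $g$ such that

$$g(y_i)=f(y_i)\ \ (i\le m),\qquad \Lambda_{g\circ a}\le L\,\Lambda_{f\circ a},\qquad \Phi_{g\circ a}^2\le K\,\Lambda_{f\circ a}^2 .$$

For $L=\infty$, the middle condition is omitted.

Taking $g=f$ shows that $\mathsf P_A(m,L)\le n$.

## 4 Analysis: The Price of the Frobenius Norm

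We improve a solver by appending a map to its output.

**Definition 2.** An *$(L,K)$-layer* for $S\subset\mathbb R^p$ is a Lipschitz map $R:\mathbb R^p\to\mathbb R^p$ that fixes every point of $S$ and satisfies $\|J_R\|_2\le L$ and $\|J_R\|_F^2\le K$. A *proximal layer* for $S$ is a Lipschitz map that fixes every point of $S$ and is the gradient of a convex function.

**Lemma 1.** Let $R$ be an $(L,K)$-layer, $f$ a solver and $g=R\circ f$. For every matrix $B$ with $q$ rows, almost everywhere,

$$\|J_gB\|_2\le L\|J_fB\|_2,\qquad \|J_gB\|_F^2\le K\|J_fB\|_2^2 .$$

One layer thus controls both penalties of [1], through $B=A$ and $B=I$. We first treat the case in which the spectral norms must be nearly preserved.

**Theorem 1.** For $0<\varepsilon\le1$,

$$\mathsf P_A(m,1+\varepsilon)\asymp\min\Big\{n,\ \frac{\log(1+\varepsilon m)}{\varepsilon}\Big\}.$$

Moreover, every set of at most $m$ points has a $\big(1+\varepsilon,\ 108\,\varepsilon^{-1}\log(1+\varepsilon m)\big)$-layer.

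The next theorem covers all larger values of $L$.

**Theorem 2.** Let $2\le L\le\infty$ and $M=\min\{L,\,2+\sqrt{\log m}\}$. Then

$$\mathsf P_A(m,L)\asymp\min\Big\{n,\ \frac{\log m}{\log M}\Big\}.$$

The ratio of the two sides tends to $1$ as $M\to\infty$, uniformly in $A$, $m$ and $L$. In particular, if $n\ge\log m$ and $m\to\infty$,

$$\mathsf P_A(m,\infty)=(2+o(1))\frac{\log m}{\log\log m}.$$

These layers depend on the training outputs. To obtain a layer that serves all solvers and all data, we require it to fix the whole signal class. Define the *local Gaussian width*

$$W(\mathcal X)=\sup_{x\in\mathcal X,\ r>0}\ \frac1r\,\mathbb E\sup_{x'\in\mathcal X,\ |x'-x|\le r}\langle x'-x,\gamma\rangle .$$

**Theorem 3.** Let $\mathcal X\subset\mathbb R^p$ have at least two points, and let $W=W(\mathcal X)$.

1. For $0<\varepsilon\le1$, there is a proximal layer $R$ for $\mathcal X$ with $0\preceq J_R\preceq(1+\varepsilon)I$ and $\operatorname{tr}J_R\le CW^2/\varepsilon$. It is a $(1+\varepsilon,\,2CW^2/\varepsilon)$-layer.
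2. Every proximal layer for $\mathcal X$ satisfies $\operatorname{ess\,sup}\operatorname{tr}J_R\ge W^2/4$.

We note four consequences.

(a) The gain over dimension reduction can be polynomial. For $\varepsilon=m^{-1/2}$ and $n\ge m$, the bound (3) has order $m$, while the price has order $\sqrt m\log m$.

(b) The trace of a denoiser's Jacobian is its number of degrees of freedom. Theorem 3 with $\varepsilon=1$ shows, for every class $\mathcal X$, that the least worst-case value of this number among proximal layers has order $W^2$.

(c) The Frobenius bound $W^2/\varepsilon$ cannot be improved in terms of $W$ and $\varepsilon$, even with layers that are not proximal. Indeed, an $m$-point set has $W^2\le2\log m$, and for $n\ge m\ge\varepsilon^{-2}$ the sets behind Theorem 1 require $K\gtrsim\varepsilon^{-1}\log m$.

(d) Proximal layers cannot gain the factor $\log\log m$. A $\frac12$-net of the unit sphere of $\mathbb R^k$, together with the origin, has at most $5^k+1$ points and $W^2\gtrsim k$. Theorem 3(2) and $\|J_R\|_F^2\ge(\operatorname{tr}J_R)^2/k$ then force $K\gtrsim k$.

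## 5 Model-Aware Frobenius Regularization

**Comparison of the objectives:** Let $l_{\rm emp}(f)=\frac1m\sum_i|f(y_i)-x_i|$. For nonnegative weights $\lambda=(\lambda_1,\lambda_2)$, consider global, squared versions of the two objectives of [1]:

$$\mathcal O_2(\lambda)=\inf_f\big\{l_{\rm emp}(f)+\lambda_1\Lambda_{f\circ a}^2+\lambda_2\Lambda_f^2\big\},\qquad \mathcal O_F(\lambda)=\inf_f\big\{l_{\rm emp}(f)+\lambda_1\Phi_{f\circ a}^2+\lambda_2\Phi_f^2\big\}.$$

**Corollary 1.** There are numbers $K_m=(2+o(1))\log m/\log\log m$ such that

$$\mathcal O_2(\lambda)\le\mathcal O_F(\lambda)\le\mathcal O_2(K_m\lambda)$$

for all operators, all weights and all training sets of size $m$. The constant $2$ is optimal for every sequence of operators with $n\ge\log m$.

**Effect on generalization:** The Jacobian enters the bound of [1] through the term $(1+\Lambda_{f\circ a})\delta+2\eta\Lambda_f$, where $\delta$ is a covering scale. The layer of Theorem 1 preserves the training error and multiplies this term by at most $1+\varepsilon$. The layer of Theorem 3 satisfies

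$$|R(f(y))-x|=|R(f(y))-R(x)|\le(1+\varepsilon)|f(y)-x|\qquad(x\in\mathcal X).$$

It therefore multiplies the expected error by at most $1+\varepsilon$ under every data distribution.

**Realization by networks:** Suppose that $S$ is finite. On any given ball containing $S$, a network with one hidden layer and a smooth nonpolynomial activation can fix $S$ and match the bounds of a layer up to an arbitrarily small loss. Indeed, such networks are dense in $C^1$ on compact sets [18, Theorem 4.1]. Density first provides scalar networks $c_x$, $x\in S$, with $c_x(x')=\mathbf 1_{x=x'}$ on $S$. Now approximate a fine mollification of $R$ by a network $\tilde R$, and add the small correction $\sum_x(x-\tilde R(x))c_x$. This argument does not bound the width of the network.

## 6 Examples

**Gaussian measurements:** The class of $s$-sparse vectors has $W^2\asymp s\log(ep/s)$. Let $A$ have independent $N(0,1/q)$ entries, with $q\ge Cs\log(ep/s)$. With high probability, $|A(x-x')|\ge\frac12|x-x'|$ on this class. Kirszbraun's theorem then gives a solver with $\Lambda_f\le2$ that is exact on noiseless data. Theorem 3 turns it into an exact solver with $\Lambda_g\le4$ and $\Phi_g^2\lesssim s\log(ep/s)$, however large $q$ is.

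**Doubling signal classes:** Suppose that every ball of $\mathcal X$ is covered by $D\ge2$ balls of half its radius. Dudley's inequality gives $W^2\lesssim\log D$, so $\mathcal X$ has a $(1+\varepsilon,\,C\varepsilon^{-1}\log D)$-layer. No bottleneck whose width and distortion depend only on $D$ is available here, by the recently announced negative answer to the Lang–Plaut problem [19].

## 7 Conclusion

Among solvers with a given fit, replacing squared spectral norms by squared Frobenius norms costs a factor of at most $(2+o(1))\log m/\log\log m$ in any dimension, and this is sharp. Nearly preserving the spectral norms costs a factor of order $\varepsilon^{-1}\log(1+\varepsilon m)$. We have not determined the least Frobenius norm for each individual data set, or the network size needed to attain our bounds.

## 8 Broader Impact

These results support the use of the Frobenius penalty in high-dimensional imaging. They concern the existence of good solvers, and do not guarantee that a particular training procedure finds them.

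## Appendix A: Proofs

We use two standard facts about Lipschitz maps. First, a uniform norm bound on $J$ or $JA$ that holds almost everywhere holds everywhere after mollification. Second, pointwise norm bounds on Jacobians pass to locally uniform limits of uniformly Lipschitz maps. The reason is that the Jacobians converge weakly in $L^2_{\rm loc}$, and such bounds define closed convex sets.

### Proof of Lemma 1

For a mollification of $R$, both inequalities follow from the chain rule and $\|XY\|_F\le\|X\|_F\|Y\|_2$. Let the mollification radius tend to zero. ∎

### Proof of Theorem 1

We first prove the lower bounds needed for Theorems 1 and 2.

**Lemma 2.** Let $k,\nu,s$ denote positive integers.

1. $\mathsf P_A(m,L)\ge1$.
2. If $\delta>0$, $k\le n$, $(3/\delta)^k\le m$ and $\tau:=(1+\min\{L,\sqrt k\})\delta\le1$, then $\mathsf P_A(m,L)\ge(1-\tau)^2k$.
3. If $\nu s\le n$, $\nu5^s\le m$ and $48\varepsilon\nu\le1$, then $\mathsf P_A(m,1+\varepsilon)\ge\nu s/4$.

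*Proof.* Let $S\subset\mathbb R^k$ with $k\le n$ and $|S|\le m$, and let $K>\mathsf P_A(m,L)$. Choose a linear isometry $U:\mathbb R^k\to(\ker A)^\perp$. The pseudoinverse $f=A^\dagger$ has $\Lambda_{f\circ a}=1$ and maps $AUx$ to $Ux$. Apply Definition 1 to the measurements $AUx$, $x\in S$, to obtain $g$. By the two facts above,

$$R(z)=U^{\mathsf T}g(AUz) \tag{4}$$

is an $(L,K)$-layer for $S$. It therefore suffices to bound $K$ from below for layers of suitable sets. A map that fixes two points has Lipschitz constant at least $1$, which proves part 1.

Suppose that $|R(z)-z|\le\tau r$ on the sphere $|z|=r$, with $\tau\le 1$. By the divergence theorem, the mean of $\operatorname{tr}J_R$ over the enclosed ball is at least $(1-\tau)k$. Since $\operatorname{tr}J_R\le\sqrt{kK}$,

$$K\ge(1-\tau)^2k. \tag{5}$$

For part 2, let $S$ be a $\delta$-net of the unit sphere with at most $(3/\delta)^k$ points. We may assume that $K<k$, so $R$ is $\min\{L,\sqrt k\}$-Lipschitz. Comparison with the nearest net point gives $|R(z)-z|\le\tau$ on the sphere, and (5) applies.

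For part 3, split $\mathbb R^{\nu s}$ into $\nu$ orthogonal blocks of dimension $s$. Let $S$ be the union of $\frac12$-nets of their unit spheres, each with at most $5^s$ points. Every unit vector has a block of norm at least $\nu^{-1/2}$, so it has inner product at least $r:=1/(2\sqrt\nu)$ with some point of $S$. Thus $\operatorname{conv}S$ contains the ball of radius $r$ about the origin.

Write a point of this ball as a convex combination $z=\sum_x\pi_xx$, and put $v=\sum_x\pi_x|z-x|^2=1-|z|^2$. Then

$$|R(z)-z|^2+v=\sum_x\pi_x|R(z)-x|^2\le(1+\varepsilon)^2v .$$

Hence $|R(z)-z|^2\le3\varepsilon\le r^2/4$, and (5) applies with $\tau=\frac12$. ∎

The next lemma reduces the construction of a layer to a separate problem at each point. Consider the conditions

$$\mathbb E\,u(z+\sigma\gamma)\le u(z)+K\sigma^2/2\quad\text{for all }z,\sigma, \tag{H$_K$}$$

$$\tfrac12u(z+e)+\tfrac12u(z-e)\le u(z)+L|e|^2/2\quad\text{for all }z,e. \tag{C$_L$}$$

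Condition (H$_K$) follows from $\Delta u\le K$ if $u$ has a Lipschitz gradient, by differentiating the heat semigroup. It also follows if $u$ is nonnegative and $C^2$, by Itô's formula and Fatou's lemma.

For $x\in S$, define

$$h_x(z)=\sup_{v\in S-x}\big(\langle v,z\rangle-|v|^2/2\big)\in\big[0,|z|^2/2\big].$$

A *barrier at $x$* is a continuous function $V\ge h_x$ with $V(0)=0$. For $1<L<\infty$, put $\alpha=1-1/L$ and

$$V^L(z)=\inf_{w}\Big\{\alpha V(w/\alpha)+\frac L2|z-w|^2\Big\}.$$

**Lemma 3.** Let $S\subset\mathbb R^p$ be nonempty. Suppose that each $x\in S$ has a barrier $V_x$ for which $V_x^L$ satisfies (H$_K$). Then $S$ has a proximal layer with $0\preceq J_R\preceq LI$ and $\operatorname{tr}J_R\le K$. This is an $(L,LK)$-layer.

*Proof.* For $v\in S-x$, add the inequalities

$$\alpha V_x(w/\alpha)\ge\langle v,w\rangle-\frac\alpha2|v|^2,\qquad \frac L2|z-w|^2\ge\langle v,z-w\rangle-\frac{|v|^2}{2L}.$$

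This gives $V_x^L\ge h_x$, and taking $w=0$ then gives $V_x^L(0)=0$. As an infimum of quadratics with Hessian $LI$, the function $V_x^L$ satisfies (C$_L$).

Put $\ell_x(z)=\langle x,z\rangle-|x|^2/2$ and $u_x(z)=\ell_x(z)+V_x^L(z-x)$. Each $u_x$ satisfies (H$_K$) and (C$_L$). Since

$$\ell_{x+v}(z)=\ell_x(z)+\langle v,z-x\rangle-|v|^2/2,$$

we have $\ell_{x'}\le u_x$ for all $x,x'\in S$. Let $\phi$ be the largest convex function lying below every $u_x$. Then $\ell_x\le\phi\le u_x$, with equality at $x$.

The function $z\mapsto\mathbb E\phi(z+\sigma\gamma)-K\sigma^2/2$ is convex and lies below every $u_x$, so it lies below $\phi$. Thus $\phi$ satisfies (H$_K$). The same argument gives (C$_L$).

A convex function satisfying (C$_L$) has an $L$-Lipschitz gradient. Put $R=\nabla\phi$. Because $\ell_x$ supports $\phi$ at $x$, we have $R(x)=x$. At a point where $R$ is differentiable, letting $\sigma\to0$ in (H$_K$) gives $\operatorname{tr}J_R\le K$, by dominated convergence. Finally, $\|J_R\|_F^2\le L\operatorname{tr}J_R$. ∎

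We can now prove the theorem.

*Upper bound.* By Lemma 1 with $S=\{f(y_i)\}$, it suffices to construct the layer. If $\varepsilon m<1$, use the orthogonal projection onto the affine hull of $S$. It is a $(1,m-1)$-layer, and $m\le\log(1+\varepsilon m)/(\varepsilon\log2)$.

Assume that $\varepsilon m\ge1$ and $|S|\ge2$, the case of one point being trivial. By composing with the same projection, we may assume that $S$ affinely spans $\mathbb R^p$. Fix $x\in S$, and let $\theta_j$ be the unit vectors pointing from $x$ to the other points. Put

$$L=1+\varepsilon,\qquad\kappa=3\log(1+\varepsilon m)>2,\qquad\chi(c)=\varepsilon|c|^\kappa+(|c|-1)_+^\kappa .$$

The function $\chi$ is even, convex and $C^2$, and $c\chi'(c)\ge\kappa\chi(c)$. Let $N$ be the norm with unit ball $\{z:\sum_j\chi(\langle\theta_j,z\rangle)\le1\}$. For $z\ne0$, the numbers $c_j=\langle\theta_j,z\rangle/N(z)$ satisfy

$$\sum_j\chi(c_j)=1. \tag{6}$$

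By the implicit function theorem, $N$ is $C^2$ away from $0$. Equation (6) shows that all $|c_j|\le2$, and that at most $1/\varepsilon$ indices have $|c_j|>1$. In particular,

$$h_x(z)\le\tfrac12\max_j\langle\theta_j,z\rangle^2\le2N(z)^2,$$

so $V=2N^2$ is a barrier.

For $e\perp\nabla N(z)$, differentiating (6) twice in the direction $e$ gives

$$\big\langle\nabla^2(N^2/2)(z)\,e,e\big\rangle=\frac{\sum_j\chi''(c_j)\langle\theta_j,e\rangle^2}{\sum_jc_j\chi'(c_j)} .$$

The denominator is at least $\kappa$. Let $E$ be the subspace orthogonal to $\nabla N(z)$ and to all $\theta_j$ with $|c_j|>1$. Its codimension $k_0$ is at most $2/\varepsilon$. As quadratic forms on $E$,

$$H:=\alpha^{-1}\nabla^2V(z)\ \preceq\ Q:=\frac{4\kappa}{\alpha}\sum_j\varepsilon|c_j|^{\kappa-2}\theta_j\theta_j^{\mathsf T}.$$

Hölder's inequality and (6) give

$$\sum_j\varepsilon|c_j|^{\kappa-2}\le\Big(\sum_j\varepsilon|c_j|^\kappa\Big)^{1-2/\kappa}(\varepsilon m)^{2/\kappa}\le e^{2/3}<2 .$$

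Since $1/\alpha\le2/\varepsilon$, we get $\operatorname{tr}Q\le16\kappa/\varepsilon$. By the Courant–Fischer theorem, the decreasingly ordered eigenvalues satisfy $\lambda_{i+k_0}(H)\le\lambda_i(Q)$. Hence, at every $z\neq0$,

$$\sum_i\min\{L,\lambda_i(H)\}\le\frac4\varepsilon+\frac{16\kappa}{\varepsilon}\le\frac{18\kappa}{\varepsilon}. \tag{7}$$

By homogeneity, $V^L$ is the Moreau envelope of the convex function $V/\alpha$, so it has a Lipschitz gradient. For $z\ne0$, the minimizer $w$ solves $z=w+\nabla V(w)/(\alpha L)$ and is nonzero. Differentiating this equation gives $\nabla^2V^L(z)=H(I+H/L)^{-1}$, with $H$ evaluated at $w$. The eigenvalues of this matrix are at most $\min\{L,\lambda_i(H)\}$.

By (7), $V^L$ satisfies (H$_K$) with $K=54\varepsilon^{-1}\log(1+\varepsilon m)$. Lemma 3 now gives the layer.

*Lower bound.* If $m<5$, Lemma 2(1) suffices. If $\varepsilon>1/48$, Lemma 2(1) and Lemma 2(2) with $\delta=1/6$ give $\mathsf P_A\gtrsim\min\{n,\log m\}$, which also suffices. Otherwise, apply Lemma 2(3) with

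$$\nu=\min\big\{n,\lfloor m/5\rfloor,\lfloor1/(48\varepsilon)\rfloor\big\},\qquad s=\min\big\{\lfloor n/\nu\rfloor,\lfloor\log_5(m/\nu)\rfloor\big\}.$$

There are three cases.

- If $\nu=n$ or $s=\lfloor n/\nu\rfloor$, then $\nu s\ge n/2$.
- If $\nu=\lfloor m/5\rfloor$, then $\nu s\ge m/10\ge\log(1+\varepsilon m)/(10\varepsilon)$.
- Otherwise, $\nu\ge1/(96\varepsilon)$ and $s\ge\frac12\log_5(m/\nu)$, where $m/\nu\ge\max\{5,48\varepsilon m\}\ge1+\varepsilon m$.

Each case gives the claimed bound. ∎

### Proof of Theorem 2

**Lemma 4.** Let $1\le a<b$ and $T=\log(b/a)$. Every nonempty set $S$ of at most $m$ points is fixed by a Lipschitz map $R$ with

$$\|J_R\|_2\le2+\frac{6b}T,\qquad\|J_R\|_F\le\sqrt{\frac{(1+a^{-2})\log m}{T}}+\frac{6b}T .$$

*Proof.* We construct a map at each scale and then average over scales.

For $t>0$, put $Z_t(w)=\sum_{x\in S}e^{-|w-x|^2/(2t)}$. Normalize the summands to a probability distribution on $S$, with mean $\mu_t(w)$ and covariance $tH_t(w)$. Then $\nabla(t\log Z_t)(w)=\mu_t(w)-w$ and $J_{\mu_t}=H_t$. Define

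$$G(t,z)=\min_w\big\{\log Z_t(w)+|w-z|^2/t\big\}.$$

The expression being minimized has Hessian $(I+H_t)/t$. It therefore has a unique minimizer $w=w(t,z)$, which is smooth in $(t,z)$ and solves $w+\mu_t(w)=2z$.

Put $R_t(z)=\mu_t(w)$ and $H=H_t(w)$. Then $J_{R_t}=2H(I+H)^{-1}$. Since $4\lambda^2/(1+\lambda)^2\le\lambda$ for $\lambda\ge0$,

$$\|J_{R_t}\|_2\le2,\qquad\|J_{R_t}\|_F^2\le\operatorname{tr}H. \tag{8}$$

Write $\rho=|w-z|=|R_t(z)-z|$, so that $|w-\mu_t(w)|=2\rho$. Differentiation at the minimizer gives

$$t\,\partial_tG=\frac{t\operatorname{tr}H+4\rho^2}{2t}-\frac{\rho^2}t\ \ge\ \frac12\operatorname{tr}H. \tag{9}$$

Let $d=d(z)$ be the distance from $z$ to $S$. Testing $w=z$ bounds $G$ from above. Keeping only the term of $Z_t$ that belongs to a point nearest to $z$ bounds it from below. Thus

$$t\log m\ \ge\ tG\ \ge\ \rho^2-\tfrac12(\rho+d)^2=\tfrac12(\rho-d)^2-d^2. \tag{10}$$

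Set $t(r)=r^2/\log m$. For $z\notin S$ and $0<r\le bd$, inequality (10) gives

$$|R_{t(r)}(z)-z|\le d+d\sqrt{2+2b^2}\le3bd. \tag{11}$$

Since $dt/t=2\,dr/r$, inequalities (8)–(10) also give

$$\int_{ad}^{bd}\|J_{R_{t(r)}}(z)\|_F^2\,\frac{dr}r\le G(t(bd),z)-G(t(ad),z)\le(1+a^{-2})\log m. \tag{12}$$

Define $R(z)=z$ on $S$, and

$$R(z)=\frac1T\int_{ad(z)}^{bd(z)}R_{t(r)}(z)\,\frac{dr}r\qquad(z\notin S).$$

This map is locally Lipschitz outside $S$, and it is continuous on $S$ by (11). Wherever $d$ is positive and differentiable,

$$J_R(z)=\frac1T\int_{ad}^{bd}J_{R_{t(r)}}(z)\,\frac{dr}r+\frac{R_{t(bd)}(z)-R_{t(ad)}(z)}{Td}\,\nabla d(z)^{\mathsf T}.$$

The last term has rank at most one, so both of its norms are at most $6b/T$ by (11). The first term is an average, and is bounded by (8), (12) and Jensen's inequality. Since $S$ is finite, continuity and the bound on $J_R$ imply that $R$ is globally Lipschitz. ∎

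Now let $M\to\infty$, and note that $M\le2\sqrt{\log m}$ once $M\ge4$. Apply Lemma 4 with $a=\log M$ and $b=M$, so that $T\sim\log M$. For large $M$, the spectral bound is at most $M\le L$. Also $6b/T=o\big(\sqrt{\log m/\log M}\big)$. We obtain an $(L,K)$-layer with

$$K=(1+o(1))\frac{\log m}{\log M}. \tag{13}$$

Together with Lemma 1 and $\mathsf P_A\le n$, this proves the asymptotic upper bound.

For the lower bound, apply Lemma 2(2) with

$$\delta=\frac1{M\log M},\qquad k=\min\Big\{n,\Big\lfloor\frac{\log m}{\log(3/\delta)}\Big\rfloor\Big\}.$$

Here $k\le\log m$, so $\tau\le(1+M)\delta\to0$. Moreover, $\log m/\log M\to\infty$, so $k\sim\min\{n,\log m/\log M\}$. All the error terms are bounded in terms of $M$ alone.

It remains to treat $M\le M_0$, for a universal constant $M_0$. Theorem 1 with $\varepsilon=1$ gives $\mathsf P_A\lesssim\min\{n,\log m\}$. Lemma 2(1) and Lemma 2(2) with $\delta=1/(2M_0+2)$ give the reverse inequality. ∎

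### Proof of Theorem 3

*Part 1.* Since $\mathcal X$ has two points, $(2\pi)^{-1/2}\le W\le\sqrt p$. Fix $x\in\mathcal X$. We construct a barrier at $x$, for the set $S=\mathcal X$, from the dyadic level sets of $h_x$.

For $t\in2^{\mathbb Z}$, put

$$N_t(z)=\sup_{v\in\mathcal X-x}\frac{\langle v,z\rangle}{t+|v|^2/2}.$$

This function is nonnegative, sublinear and $(2t)^{-1/2}$-Lipschitz, and $h_x(z)>t$ implies $N_t(z)>1$. Split the supremum into the ball $|v|\le\sqrt t$ and the shells $2^{j-1}\sqrt t<|v|\le2^j\sqrt t$. This gives

$$\mathbb EN_t(\gamma)\le\frac W{\sqrt t}+\sum_{j\ge1}\frac{2^j\sqrt t\,W}{4^{j-1}t/2}=\frac{9W}{\sqrt t}.$$

Let $\sigma=\sqrt t/(36W)$ and $\tilde N_t(z)=\mathbb EN_t(z+\sigma\gamma)$. This function is smooth and convex, and $N_t\le\tilde N_t\le N_t+\frac14$. Every subgradient $\zeta$ of $N_t$ satisfies $\langle\zeta,\gamma\rangle\le N_t(\gamma)$. Gaussian integration by parts therefore yields

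$$\Delta\tilde N_t(z)=\sigma^{-1}\mathbb E\langle\nabla N_t(z+\sigma\gamma),\gamma\rangle\le324W^2/t .$$

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$\beta_t=\beta\circ\tilde N_t,\qquad\Gamma=\sum_{t\in2^{\mathbb Z}}t^2\beta_t^6 .$$

By the chain rule, $|\nabla(\beta_t^6)|\le Ct^{-1/2}$, and the nuclear norm of $\nabla^2(\beta_t^6)$ is at most $CW^2\beta_t^4/t$. Also $\beta_t(z)=0$ whenever $t\ge8|z|^2$. Hence the series converges locally in $C^2$, and $\Gamma(0)=0$.

The inequality $t^2\beta_t^6\le\Gamma$ gives $\beta_t^4\le\Gamma^{2/3}t^{-4/3}$. Consequently,

$$\Delta\Gamma\le CW^2\sum_tt\beta_t^4\le CW^2\sum_t\min\{t,\ \Gamma^{2/3}t^{-1/3}\}\le C'W^2\sqrt\Gamma ,$$

where the last step sums two geometric series that meet at $t=\sqrt\Gamma$. For $\delta>0$, it follows that

$$\Delta\big(2\sqrt{\Gamma+\delta}\big)\le\frac{\Delta\Gamma}{\sqrt{\Gamma+\delta}}\le C'W^2 .$$

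Letting $\delta\to0$ shows that $V=2\sqrt\Gamma$ satisfies (H$_K$) with $K=C'W^2$.

If $h_x(z)>0$, choose a dyadic $t$ with $t<h_x(z)\le2t$. Then $\beta_t(z)=1$, so $V(z)\ge2t\ge h_x(z)$. Thus $V$ is a barrier.

Take $L=1+\varepsilon$. The function $\alpha V(\cdot/\alpha)$ satisfies (H$_{K/\alpha}$). So does $V^L$, which is an infimum of translates of that function plus constants. Since $1/\alpha\le2/\varepsilon$, Lemma 3 proves part 1.

*Part 2.* Let $R=\nabla\phi$ be a proximal layer with $\operatorname{tr}J_R\le K$. Fix $x\in\mathcal X$ and $r>0$. After replacing $\phi(z)$ by $\phi(x+z)-\phi(x)-\langle x,z\rangle$ and $\mathcal X$ by $\mathcal X-x$, we may assume that $x=0$ and $\phi\ge\phi(0)=0$. For $v\in\mathcal X$ with $|v|\le r$, convexity gives

$$\langle R(z),z\rangle\ge\phi(z)\ge\phi(v)+\langle v,z-v\rangle\ge\langle v,z\rangle-r^2 .$$

Let $\omega=r^{-1}\mathbb E\sup_v\langle v,\gamma\rangle$, with the supremum over these $v$. Substituting $z=\sigma\gamma$ and integrating by parts, we obtain

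$$\sigma^2K\ge\sigma r\omega-r^2 .$$

If $\omega>0$, the choice $\sigma=2r/\omega$ gives $K\ge\omega^2/4$. Take the supremum over $x$ and $r$. ∎

### Proof of Corollary 1

The first inequality follows from $\|\cdot\|_2\le\|\cdot\|_F$. The second follows from (13) with $L=\infty$ and Lemma 1 with $B=A$ and $B=I$.

For optimality, let $S$ be the net used in the lower bound of Theorem 2 with $L=\infty$. Take the training pairs $(Ux,AUx)$, $x\in S$, from the proof of Lemma 2, repeating pairs if necessary.

Suppose that $\mathcal O_F(\lambda)\le\mathcal O_2(K\lambda)$ for all $\lambda=(\lambda_1,0)$. The solver $A^\dagger$ shows that the right side is at most $K\lambda_1$. Choose solvers $g$ whose Frobenius objective is at most $K\lambda_1+\lambda_1^2$. They satisfy $\Phi_{g\circ a}^2\le K+\lambda_1$, and their training errors tend to zero with $\lambda_1$.

By the Arzelà–Ascoli theorem, the maps (4) converge along a subsequence to an $(\infty,K)$-layer for $S$. The proof of Lemma 2(2) then gives $K\ge(2-o(1))\log m/\log\log m$. ∎
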